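\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hG}{\widehat G}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The 2-Norm of a Gaussian Hankel Matrix\\ with Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The McMillan degree of a linear system can be bounded below from noisy impulse response data once the 2-norm of the Hankel matrix of the noise is bounded above. Hokanson gave an explicit bound of this kind for Gaussian noise. The sharp growth rate of the norm is known for independent entries of equal variance from work of Sen and Vir\'ag and of Onatski. We treat real or complex centered Gaussian noise with any covariance $\Sigma$. For an $m\times n$ matrix with $3\le m\le n$, we give a deterministic formula, in terms of variances on frequency bands, that equals the expected norm up to an additive error $C\sqrt{n\|\Sigma\|}$ with $C$ absolute. This order of error is best possible. At the price of a factor $\sqrt{\log\log m}$ in the error, all constants are explicit. As a consequence, for real or circular stationary Gaussian noise with bounded spectral density $f$, the norm of the $n\times n$ matrix is asymptotic to $0.8288\ldots\sqrt{\|f\|_\infty n\log n}$. For real or circular noise we also give a closed-form threshold suited to moderate sizes. On Hokanson's two examples it is about $45\%$ below his threshold.
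\end{abstract}

\section{Introduction}
A discrete-time linear system with one input and one output is described by its impulse response $h=(h_k)_{k\ge0}$. Its McMillan degree $\mathcal M(h)$ is the least $q$ for which $h_k=c^*A^kb$ with $A\in\C^{q\times q}$ and $b,c\in\C^q$. Every Hankel matrix $H=[h_{p+q}]\in\C^{m\times n}$ has rank at most $\mathcal M(h)$, with equality for large $m$ and $n$ when the degree is finite~\cite{HK}. An experiment returns $h_k+g_k$, where $g$ is noise, so the matrix available to us is $\widetilde H=H+G$ with
\[
G=[g_{p+q}]_{0\le p<m,\ 0\le q<n}.
\]
By Weyl's inequality, at most $\mathcal M(h)$ singular values of $\widetilde H$ exceed the 2-norm $\|G\|$. Hokanson~\cite{Hok} used this to turn a probabilistic upper bound on $\|G\|$ into a lower bound on $\mathcal M(h)$. Any slack in the first bound discards singular values that belong to the system. We therefore ask how large $\|G\|$ really is when the noise is correlated.

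\subsection{Noise Model}
Throughout, $3\le m\le n$ and $N=m+n-1$; a tall matrix can be transposed. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $C$ for absolute constants that may change between occurrences.

The noise is any nonzero centered Gaussian vector in $\C^N$. Thus $g=g(\xi)$ is a real-linear function of a standard real Gaussian vector $\xi$. Put
\[
s=\max_{|z|\le1}|g(z)|.
\]
Then $s^2=\|\Sigma\|$ for real noise $g\sim\mathcal N(0,\Sigma)$, and $s^2=\|\Sigma\|/2$ for circular noise $g\sim\mathcal{CN}(0,\Sigma)$. Singular covariances and noncircular complex noise are allowed, and always $s^2\le\|\E gg^*\|$. For $w\in\C^N$ and $Z\in\C^{m\times n}$,
\begin{equation}\label{eq:var}
\Var\re(w^Tg)\le s^2|w|^2,\qquad \E|w^Tg|^2\le 2s^2|w|^2,\qquad
\Var\re\sum_{p,q}Z_{pq}G_{pq}\le s^2m\|Z\|_F^2 .
\end{equation}
The last inequality holds because an antidiagonal has at most $m$ entries.

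\subsection{Contributions}
Theorem~\ref{thm:main} determines $\E\|G\|$ to within $Cs\sqrt n$ for every such noise, and gives upper and lower confidence bounds. It identifies the exact leading term whenever $\E\|G\|$ is much larger than $s\sqrt n$, and requires neither independence nor stationarity. Corollary~\ref{cor:growth} evaluates the leading term for stationary noise with a bounded spectral density, and for one unbounded density.

The leading term in Theorem~\ref{thm:main} is defined by a nonconvex maximization, and the constants in its error term are too large for short records. For such records, with real or circular noise, Theorem~\ref{thm:moment} supplies a threshold that depends only on $m$, $n$, $\|\Sigma\|$ and the confidence level.

\section{Background}
\subsection{Explicit Thresholds}
The main theorem of~\cite{Hok} embeds $G$ in a circulant matrix. For $m=n$ and a fixed confidence level, its threshold is asymptotic to $2\sqrt{n\log n}$ for standard white noise. For other covariances it has order $n\|\Sigma\|^{1/2}$, and a satisfactory bound is left open there. Albert and Galarza~\cite{AG} give white noise thresholds asymptotic to $\sqrt{2n\log n}$. In the real case they use the Gaussian series inequality~\cite{Tropp}, which also applies to a general $\Sigma$ and gives $\sqrt{2\|\Sigma\|n\log((m+n)/\delta)}$ at confidence $1-\delta$.

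\subsection{Random Toeplitz and Hankel Matrices}
For independent standardized entries, under moment assumptions, Meckes~\cite{Mec} found the order $\sqrt{n\log n}$, and Adamczak~\cite{Ada} proved a rectangular bound of order $\sqrt n+\sqrt{m\log m}$. Sen and Vir\'ag~\cite{SV} found the sharp constant for symmetric Toeplitz matrices. The closest result to ours is Onatski's extension~\cite{Ona}, which covers rectangular Hankel matrices with $n=o(m\log^\alpha n)$ for some $\alpha<1$. For $m=n$ it gives $\|G\|/\sqrt{n\log n}\to0.8288\ldots$, a constant whose square was computed in~\cite{GRR}. These two results allow non-Gaussian entries, which ours do not. They assume independence and equal variances, and they are limit theorems rather than bounds at a fixed size.

\subsection{General Gaussian Matrices}
Formulas of the shape $\max_k\nu_k\sqrt{\log k}$ appear in the two-sided estimates, up to constant factors, for Gaussian matrices with independent entries~\cite{LvHY}. They suggested the form of our main term. For dependent entries, the inequalities of~\cite{BBvH} are sharp when the covariance of the entries has small norm compared with $\E GG^*$. For a square Hankel matrix of white noise these two norms are equal.

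\subsection{Tools}
Cutting the frequency circle into random blocks around large Fourier coefficients is the idea of Sen and Vir\'ag~\cite{SV}. We choose the blocks by a Calder\'on--Zygmund stopping rule and control the remainder as in Cotlar's inequality~\cite{Stein}. This uses the known fact that Fourier transforms carry Toeplitz and Hankel matrices to Cauchy-like matrices~\cite{GKO}. The averaging in Section~\ref{sec:explicit} is a form of IMS localization~\cite{CFKS}. Moments are computed by counting solutions of linear systems, as in~\cite{BDJ}.

We use the following standard facts; see~\cite{LT} for the first four.
\begin{itemize}
\item[(G1)] If $\Phi$ is $b$-Lipschitz, then $\prob[\Phi(\xi)>\E\Phi(\xi)+bt]\le e^{-t^2/2}$ for $t\ge0$, and the mean and median of $\Phi(\xi)$ differ by at most $b$.
\item[(G2)] (Isoperimetry.) If $A$ is closed and $\prob[\xi\in A]\ge1/2$, then $\prob[\operatorname{dist}(\xi,A)>t]\le e^{-t^2/2}$.
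\item[(G3)] (Slepian.) Raising the correlations of a centered Gaussian vector, with the variances fixed, does not raise its expected maximum.
\item[(G4)] (Sudakov.) A compact set $\mathcal K$ contains an $\eta$-net $\mathcal U$ with $\log|\mathcal U|\le C\eta^{-2}(\E\sup_{x\in\mathcal K}\xi^Tx)^2$.
\item[(G5)] Raising the covariance of a centered real Gaussian vector in the semidefinite order does not lower the mean of a convex function of it. This is Jensen's inequality.
\end{itemize}

\section{Two-Sided 2-Norm Bound}
For a matrix $B=B(\xi)$ that is linear in $\xi$, define
\[
\nu(B)=\max_{|u|=|v|=1}\big(\Var\re(u^TBv)\big)^{1/2}=\max_{|z|\le1}\|B(z)\|,
\]
where $u$ and $v$ are complex. This is the Lipschitz constant of $\xi\mapsto\|B(\xi)\|$.

Let $x_j=e^{2\pi ij/m}$ and $y_l=e^{2\pi il/n}$. Applying unitary discrete Fourier transforms on both sides of $G$ gives the matrix $\hG=F_mGF_n$ with entries
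\[
\hG_{jl}=\frac1{\sqrt{mn}}\sum_{p,q}g_{p+q}\,x_j^p\,y_l^q .
\]
For $j\in\mathbb Z_m$, \emph{cell} $j$ is the arc of angles $[2\pi(j-\frac12)/m,\,2\pi(j+\frac12)/m)$. It contains $x_j$, and between $1$ and $2n/m$ of the points $y_l$. For a set $S$ of cells, $\hG_S$ is the submatrix of $\hG$ whose row points $x_j$ and column points $y_l$ lie in those cells. A \emph{band} is a nonempty set of cyclically consecutive cells, possibly all of them. Write $\nu(I)=\nu(\hG_I)$ and define
\begin{equation}\label{eq:mu}
\nu_k=\max_{\substack{I_1,\dots,I_k\\ \text{disjoint bands}}}\ \min_{1\le i\le k}\nu(I_i),
\qquad
\mu=\max_{1\le k\le m}\nu_k\sqrt{2\log k}.
\end{equation}
These numbers depend only on the second moments of the noise. By~\eqref{eq:var}, $\nu_1=\nu(G)\le s\sqrt m$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $3\le m\le n$ and every centered Gaussian $g\in\C^N$,
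\[
\mu-6s\sqrt m\ \le\ \E\|G\|\ \le\ \mu+R,\qquad
R=s\,\min\Big\{C\sqrt n,\ 17\sqrt n+2\sqrt{m\log\log m}\Big\}.
\]
For $\alpha\ge0$, each of the inequalities
\[
\|G\|\le\mu+R+\alpha\nu_1,\qquad \|G\|\ge\mu-6s\sqrt m-\alpha\nu_1
\]
holds with probability at least $1-e^{-\alpha^2/2}$.
\end{theorem}

The order $s\sqrt n$ cannot be reduced. Take $m=n$ and $g_k=\xi_1/\sqrt N$ for all $k$. Then $s=1$, only $\hG_{00}$ is nonzero, $\mu=0$, and $\|G\|=|\xi_1|n/\sqrt N$. Both the mean and the fluctuations of $\|G\|$ have order $\sqrt n$.

\begin{theorem}\label{thm:moment}
For integers $k\ge1$ let
\[
M_k=\begin{cases}
m\prod_{j=0}^{k-1}(n+jm), & g\sim\mathcal{CN}(0,\Sigma);\\[4pt]
(m-1)\prod_{j=0}^{k-1}(n+jm)+\prod_{j=0}^{k-1}(n+2jm), & g\sim\mathcal N(0,\Sigma).
\end{cases}
\]
In these two cases $\E\tr(GG^*)^k\le\|\Sigma\|^kM_k$. Hence for $0<\delta<1$, with probability at least $1-\delta$,
\[
\|G\|\le\tau_\delta:=\|\Sigma\|^{1/2}\min_{k\ge1}(M_k/\delta)^{1/(2k)}.
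\]
\end{theorem}

After describing the growth of these bounds, we prove Theorem~\ref{thm:moment} and then the three estimates of $\E\|G\|$ in Theorem~\ref{thm:main}. The probability statements in Theorem~\ref{thm:main} follow from these estimates and (G1).

\subsection{Growth Rates}
For $m=n$ and fixed $\delta$, the choice $k=\lceil\log n\rceil$ in $M_k\le(n+2^k)\,k!\,n^k$ gives
\[
\tau_\delta\le(1+o(1))\sqrt{\|\Sigma\|\,n\log n}.
\]
So Theorem~\ref{thm:moment} replaces the constants $2$ and $\sqrt2$ above by $1$. Theorem~\ref{thm:main} reaches the true constant. To state this, let $*$ denote convolution and put
\[
\kappa=\max\{|a*b| : a\in\C^m,\ b\in\C^n,\ |a|=|b|=1\}.
\]
Constant vectors of length $m$ and Young's inequality show that $2m/3\le\kappa^2\le m$. For $m=n$ one has $\kappa/\sqrt n\to0.8288\ldots$~\cite{GRR,Ona}. We write $\langle\cdot\rangle$ for the mean over an angle in $[-\pi,\pi]$. Stationary noise has spectral density $f$ if $\E g_j\bar g_k=\langle e^{-i(j-k)\theta}f(\theta)\rangle$.

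\begin{corollary}\label{cor:growth}
Let the noise be centered Gaussian, and real or circular.
\begin{itemize}
\item[(a)] For every $\Sigma$, $\ \E\|G\|\le\|\Sigma\|^{1/2}\big(\kappa\sqrt{\log m}+C\sqrt n\big)$.
\item[(b)] If the noise is stationary with a fixed bounded spectral density $f$, and $m\to\infty$ with $n=o(m\log m)$, then $\|G\|/(\kappa\sqrt{\log m})\to\|f\|_\infty^{1/2}$ in probability.
\item[(c)] If the noise is circular and stationary with $f(\theta)=\log(\pi/|\theta|)$, and $m=n\to\infty$, then $\|G\|/(\kappa\log n)\to1/2$ in probability.
\end{itemize}
\end{corollary}

The proof is in Section~\ref{sec:stationary}. It shows that in (c) the maximum defining $\mu$ occurs at the intermediate scale $k=n^{1/2+o(1)}$.

\subsection{Moment Bound}
\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Since $\tr(GG^*)^k$ is convex in $g$, (G5) and scaling reduce the claim to $\Sigma=I$. The $(p_1,p_{k+1})$ entry of $(GG^*)^k$ is
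\[
\sum_{p_2,\dots,p_k}\ \sum_{q_1,\dots,q_k}\ \prod_{i=1}^k g_{p_i+q_i}\,\bar g_{p_{i+1}+q_i}.
\]
Call the two displayed factors the left and right factors of $i$. By Wick's formula, the expectation is a sum over pairings of the $2k$ factors. Each pairing contributes the number of index choices for which paired factors have equal subscripts. In the real case all pairings occur. In the circular case only \emph{oriented} pairings occur, meaning those in which every pair has one left and one right factor. Adding the equations of an oriented pairing gives $p_{k+1}=p_1$, so in the circular case $\E(GG^*)^k$ is diagonal. From now on set $p_{k+1}=p_1$.

Fix a pairing, and also link the two factors of each $i$. The pairs and links form closed loops, say $c$ of them. Once $p=(p_1,\dots,p_k)$ is given, one $q_i$ determines the others on its loop. So there are at most $n^c$ choices of $q$.

Choose a direction on each loop. Let $\varepsilon_i=1$ if link $i$ is crossed from left to right, and $\varepsilon_i=-1$ otherwise. The subscript returns to its initial value around a loop $\gamma$, so
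\begin{equation}\label{eq:loops}
\sum_{i\in\gamma}\varepsilon_i(p_{i+1}-p_i)=0 .
\end{equation}
A combination of these $c$ linear forms with coefficients $t_\gamma$ vanishes identically exactly when $t_{\gamma(i)}\varepsilon_i$ does not depend on $i$, where $\gamma(i)$ is the loop through $i$. A nonzero such combination is unique up to scale. It exists exactly when $\varepsilon$ is constant on each loop, that is, when the pairing is oriented. So~\eqref{eq:loops} has rank $c-1$ for oriented pairings and rank $c$ for the others. Accordingly there are at most $m^{k-c+1}$ or $m^{k-c}$ choices of $p$.

The sum of $z^c$ over oriented pairings is $\prod_{j<k}(z+j)$, and over all pairings it is $\prod_{j<k}(z+2j)$. Indeed, a new link either forms its own loop or is inserted into one of the $j$ existing pairs, in one way or two ways respectively. Taking $z=n/m$ gives $\E\tr(GG^*)^k\le M_k$. Markov's inequality gives the threshold.
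\end{proof}

The same count controls a few rows at a time.

\begin{lemma}\label{lem:rows}
For any centered Gaussian noise, any $m,n\ge1$, and any orthogonal projection $\Pi$ of rank $\ell\ge1$ on $\C^m$,
\[
\E\|\Pi G\|\le s\sqrt{e\,(2n+m\log\ell)} .
\]
\end{lemma}
\begin{proof}
By (G5), applied to the real and imaginary parts of $g$ together, we may assume $g\sim\mathcal{CN}(0,2s^2I)$. The system~\eqref{eq:loops} is unchanged when a constant is added to all $p_i$, so fixing $p_1$ removes one degree of freedom. Each entry of the diagonal matrix $\E(GG^*)^k$ is therefore at most $(2s^2)^k\prod_{j<k}(n+jm)$. For a unit vector $u$ we have $(u^*GG^*u)^k\le u^*(GG^*)^ku$. Hence, using the inequality of arithmetic and geometric means,
\[
\E\|\Pi G\|^{2k}\le\tr\big(\Pi\,\E(GG^*)^k\big)\le\ell\,s^{2k}\big(2n+(k-1)m\big)^k .
\]
Take $k=1+\lfloor\log\ell\rfloor$.
\end{proof}

\subsection{Lower Bound}
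\begin{lemma}\label{lem:lower}
Let $(Y_1,\dots,Y_k)$ be a centered real Gaussian vector whose variances are at least $\nu^2$ and whose covariance matrix has norm at most $b^2$. Then $\E\max_iY_i\ge\nu\sqrt{2\log k}-6b$.
\end{lemma}
\begin{proof}
Let $a_k$ be the expected maximum of $k$ independent standard normal variables. We use
\[
\sqrt{2\log k}-3\le a_k\le\sqrt{2\log k}.
\]
The upper estimate is standard. For the lower one we may assume $t=\sqrt{2\log k}-2\ge0$. The normal density on $[t,t+1]$ is at least $e^{3/2}/(k\sqrt{2\pi})>1/k$. So the median of the maximum is at least $t$, and (G1) applies.

Put $T=\sqrt{2\log k}$. Since $\nu\le b$, we may assume $T>3$ and $\nu>0$. Rescale each $Y_i$ to variance $\nu^2$, which does not increase the norm of the covariance matrix $\Gamma$. Then $\sum_j\Gamma_{ij}^2\le b^2\nu^2$. So each $Y_i$ has correlation above $1/T$ with at most $(bT/\nu)^2$ of the variables, itself included. A greedy choice gives a set of $k'\ge k(\nu/bT)^2$ indices with pairwise correlations at most $1/T$.

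For two such indices the original variables satisfy
\[
\E(Y_i-Y_j)^2\ge(1-1/T)(\E Y_i^2+\E Y_j^2)\ge2\nu^2(1-1/T).
\]
We apply the Sudakov--Fernique form of (G3), which states that larger mean square increments give a larger expected maximum~\cite{LT}. It yields
\[
\E\max_iY_i\ge\nu\sqrt{1-1/T}\,a_{k'}\ge\nu a_{k'}-\nu\ge\nu\sqrt{2\log k'}-4\nu .
\]
Finally, using $\log x\le x/2$,
\[
\sqrt{2\log k'}\ge\frac{2\log k'}{T}\ge T-\frac4T\log\frac{bT}\nu\ge T-\frac{2b}\nu .\qedhere
\]
\end{proof}

Take $k$ disjoint bands attaining $\nu_k$. On each choose unit vectors $u_i,v_i$ such that $Y_i=\re(u_i^T\hG v_i)$ has variance at least $\nu_k^2$. The matrices $u_iv_i^T$ are orthonormal in the Frobenius inner product, so~\eqref{eq:var} allows $b=s\sqrt m$. Since $Y_i\le\|G\|$, Lemma~\ref{lem:lower} proves $\E\|G\|\ge\mu-6s\sqrt m$.

\subsection{Explicit Upper Bound}\label{sec:explicit}
Bands with $\nu(I)=0$ have $\hG_I=0$ and will be ignored. For the others put $T_I=\mu/\nu(I)$. Both upper bounds use the definition of $\mu$ only through the next lemma.

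\begin{lemma}\label{lem:sum}
In any family of disjoint bands, at most $e^{T^2/2}$ have $T_I\le T$. For $t>0$ the sum over the family satisfies
\[
\sum_Ie^{-(T_I+t)^2/2}\le(1+t^{-2})\,e^{-t^2/2}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:mu}, the $k$th smallest $T_I$ is at least $\sqrt{2\log k}$. This proves the first claim and bounds the sum by $e^{-t^2/2}\sum_kk^{-1}e^{-t\sqrt{2\log k}}$. Comparing with an integral and substituting $k=e^{y^2/2}$ bounds the last series by $1+\int_0^\infty ye^{-ty}\,dy$.
\end{proof}

\begin{lemma}\label{lem:explicit}
$\E\|G\|\le\mu+17s\sqrt n+2s\sqrt{m\log\log m}$.
\end{lemma}
\begin{proof}
For $r\in\mathbb Z$ let $G^{(r)}_{pq}=G_{(p-r)\bmod m,\ (q+r)\bmod n}$. The transform of this matrix has entries $(x_j/y_l)^r\hG_{jl}$. If $|r|<m$, then $G-G^{(r)}$ vanishes outside $|r|$ border rows and $|r|$ border columns. Its norm is at most the sum of the norms of these rows and of these columns, in $G$ and in $G^{(r)}$. Up to permutations and transposition, each of the four strips is a Hankel block of $G$ with $|r|$ rows and at most $n$ columns. Lemma~\ref{lem:rows} gives
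\begin{equation}\label{eq:shift}
\E\|G-G^{(r)}\|\le4s\sqrt{e\,(2n+|r|\log m)} .
\end{equation}
This also holds for $|r|\ge m$, because $\|G-G^{(r)}\|\le2\|G\|$.

Let $L=\lceil\log m\rceil$. Let $\chi(\theta)$ be proportional to $\cos(m\theta/2L)$ for $|\theta|\le\pi L/m$ and zero elsewhere on the circle, with $\langle\chi^2\rangle=1$. Its Fourier coefficients satisfy $\sum|c_r|^2=1$ and $\sum r^2|c_r|^2=(m/2L)^2$. Hence $\sum|r||c_r|^2\le m/2L$. Put $G'=\sum_r|c_r|^2G^{(r)}$. By~\eqref{eq:shift} and concavity,
\[
\E\|G-G'\|\le4s\sqrt{2.5\,e\,n}\le10.5\,s\sqrt n .
\]

The transform of $G'$ has entries $\langle\chi(\arg x_j-\theta)\chi(\arg y_l-\theta)\rangle\,\hG_{jl}$. Each translate of $\chi$ is nonzero on at most $L+1$ consecutive cells. Testing against unit vectors and applying the Cauchy--Schwarz inequality in $\theta$ gives $\|G'\|\le\max_{|I|\le L+1}\|\hG_I\|$, where $I$ ranges over bands.

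Divide the circle into bands of between $L$ and $2L$ cells. Let $\mathcal F$ consist of the unions of two adjacent ones, or of the whole circle if there is only one. Every band of at most $L+1$ cells lies in a member of $\mathcal F$, so $\|G'\|\le\max_{I\in\mathcal F}\|\hG_I\|$. A member of $\mathcal F$ has at most $4L\le8\log m$ cells. By Lemma~\ref{lem:rows},
\[
\E\|\hG_I\|\le3.4\,s\sqrt n+2s\sqrt{m\log\log m}\qquad(I\in\mathcal F).
\]
Also $\mathcal F$ is a union of at most three families of disjoint bands. By (G1) and Lemma~\ref{lem:sum},
\[
\prob\Big[\max_{I\in\mathcal F}\big(\|\hG_I\|-\E\|\hG_I\|\big)>\mu+t\nu_1\Big]\le3(1+t^{-2})e^{-t^2/2}.
\]
Integrating over $t\ge2$ bounds the mean of this maximum by $\mu+2.3\nu_1$. The claim follows since $\nu_1\le s\sqrt n$ and $10.5+3.4+2.3<17$.
\end{proof}

\subsection{Splitting into Random Bands}\label{sec:split}
The term $\sqrt{\log\log m}$ comes from using bands of one fixed width. To remove it we let the noise choose the bands. In Sections~\ref{sec:split}--\ref{sec:finish} we scale the noise so that
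\[
s\sqrt n=1 .
\]
Then $\nu(I)\le1$ for every band. Summing~\eqref{eq:var} over the columns of $G$ shows that, for every set $S$ of cells,
\begin{equation}\label{eq:onerow}
\E|u^*\hG_S|^2\le2\qquad\text{when }|u|\le1 .
\end{equation}

With $g_{-1}=0$, define
\[
P(x)=\sum_{p=0}^{m-1}(g_{p-1}-g_{p+n-1})x^p,\qquad Q(y)=\sum_{q=0}^{n-1}(g_{q-1}-g_{q+m-1})y^q .
\]
When $\sum g_{p+q}x^py^q$ is multiplied by $x-y$, the interior terms cancel. Collecting the boundary terms and using $x_j^m=y_l^n=1$ gives
\begin{equation}\label{eq:cauchy}
\sqrt{mn}\,(x_j-y_l)\,\hG_{jl}=P(x_j)-Q(y_l).
\end{equation}
Define the \emph{energy} of cell $j$ by
\[
\En_j=|P(x_j)|^2+\frac mn\sum_{y_l\in\text{cell }j}|Q(y_l)|^2 ,
\]
and call a set $S$ of cells \emph{heavy} if $\sum_{j\in S}\En_j>180|S|$.

By~\eqref{eq:var}, both $\E|P(x_j)|^2$ and $\E|Q(y_l)|^2$ are at most $8$, so $\E\En_j\le24$. Parseval's identity gives $\sum_j\En_j\le8m|g|^2\le8|\xi|^2$. Thus the seminorm $(\sum_{j\in S}\En_j)^{1/2}$ is $\sqrt8$-Lipschitz in $\xi$. Since $(\sqrt{180}-\sqrt{24})^2/16>4$, (G1) gives
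\begin{equation}\label{eq:heavy}
\prob[S\text{ is heavy}]\le e^{-4|S|}.
\end{equation}

\begin{lemma}\label{lem:split}
For every band $I$ and every realization of the noise,
\[
\|\hG_I\|\le C+\max_S\|\hG_S\|,
\]
where $S$ ranges over the single cells of $I$ and the heavy sets of the form $I\cap I'$ with $I'$ a band.
\end{lemma}
\begin{proof}
\emph{The partition.} In this proof set $\En_j=0$ for $j\notin I$. Call a band \emph{dense} if its average energy exceeds $360$, and let $\Omega$ be the union of the dense bands. Each maximal run $I'$ of consecutive cells in $\Omega$ is a union of dense bands. A minimal cover of $I'$ by such bands covers no cell more than twice. Hence $\sum_{j\in I'}\En_j>180|I'|$, and $I\cap I'$ is heavy.

If $\Omega$ is the whole circle, then $I$ is heavy and there is nothing to prove. Otherwise partition the circle into the runs of $\Omega$ and the single cells outside $\Omega$. The block diagonal part of $\hG_I$ for this partition has norm at most $\max_S\|\hG_S\|$. It remains to bound the rest of $\hG_I$ by $C$.

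\emph{Two kernels.} Let $d$ be the cyclic distance on $\mathbb Z_m$. Define matrices with zero diagonal by
\[
K_{jj'}=\frac1{m(x_j-x_{j'})},\qquad J_{jj'}=\frac1{d(j,j')^2}.
\]
The matrix $K$ is a diagonal unitary matrix times a circulant with eigenvalues
\[
\frac1m\sum_{r=1}^{m-1}\frac{x_r^t}{1-x_r}=\frac1m\Big(t-\frac{m+1}2\Big),\qquad 1\le t\le m .
\]
So $\|K\|\le1/2$, and row sums give $\|J\|\le4$. Let $K^\circ$ and $J^\circ$ be obtained by setting the diagonal blocks of our partition to zero. This at most doubles the norms. We claim that for $X=K^\circ$ and $X=J^\circ$,
\begin{equation}\label{eq:weighted}
\sum_j\En_j|(X\phi)_j|^2\le C|\phi|^2\qquad(\phi\in\C^m).
\end{equation}

Cells outside $\Omega$ have $\En_j\le360$, so we need only sum over $j\in\Omega$. Let $r_j\ge1$ be the distance from $j$ to the complement of $\Omega$, and let $V_j=\{i:d(i,j)\le r_j/2\}$. This set lies in the run of $j$ and has at least $r_j$ cells. If $i\in V_j$ and $j'$ is outside that run, then $d(j,j')\ge r_j$, and so $r_j/2\le d(i,j')\le\frac32d(j,j')$. For either kernel it follows that
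\[
|X_{jj'}-X_{ij'}|\le\frac{Cr_j}{d(i,j')^2}.
\]
For $j'$ inside the run both entries vanish. Summing over dyadic ranges of $d(i,j')$ gives
\[
|(X\phi)_j|\le\psi_i:=|(X\phi)_i|+C\phi^{\max}_i\qquad(i\in V_j),
\]
where $\phi^{\max}_i$ is the largest average of the numbers $|\phi_{j'}|$ over a band containing $i$. The Hardy--Littlewood inequality $|\phi^{\max}|\le C|\phi|$ shows that $|\psi|\le C|\phi|$. Averaging over $i\in V_j$, we obtain
\[
\sum_{j\in\Omega}\En_j|(X\phi)_j|^2\le\sum_{i\in\Omega}\psi_i^2\sum_{j:\,i\in V_j}\frac{\En_j}{r_j}.
\]
If $i\in V_j$, then $\frac23r_i\le r_j\le2r_i$, and so $d(i,j)\le r_i$. The band of radius $r_i$ about $i$ has at most $3r_i$ cells. It contains a cell outside $\Omega$, so it is not dense. The inner sum is therefore at most $\frac32\cdot3\cdot360$, which proves~\eqref{eq:weighted}.

\emph{The off-diagonal blocks.} Suppose $y_l$ lies in cell $j'\ne j$, and write $d=d(j,j')$. Then $|x_j-y_l|\ge2d/m$, $|x_j-x_{j'}|\ge4d/m$ and $|y_l-x_{j'}|\le\pi/m$. By~\eqref{eq:cauchy},
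\[
\hG_{jl}=\sqrt{m/n}\,\big(P(x_j)-Q(y_l)\big)\big(K_{jj'}+\epsilon_{jl}\big),\qquad|\epsilon_{jl}|\le J_{jj'} .
\]
Test the off-diagonal blocks against unit vectors $u,v$ supported on $I$. Let $\omega_{j'}$ be the norm of the part of $v$ in cell $j'$, so that $|\omega|=1$. By the Cauchy--Schwarz inequality, with sums over $y_l$ in cell $j'$,
\[
\sqrt{m/n}\,\sum|v_l|\le\sqrt2\,\omega_{j'},\qquad
\sqrt{m/n}\,\sum|Q(y_l)v_l|\le\En_{j'}^{1/2}\,\omega_{j'} .
\]
Put $\phi_{j'}=\sqrt{m/n}\sum v_l$, so that $|\phi|\le\sqrt2$, and put $\tilde u_j=|u_j|$. Since $K^\circ$ is antisymmetric and $J^\circ$ is symmetric, the terms with $P$ and the terms with $Q$ contribute at most
\[
\sum_j|u_j|\,\En_j^{1/2}\big(|(K^\circ\phi)_j|+\sqrt2\,(J^\circ\omega)_j\big)
\quad\text{and}\quad
\sum_{j}\omega_{j}\,\En_{j}^{1/2}\big(|(K^\circ u)_{j}|+(J^\circ\tilde u)_{j}\big),
\]
respectively. Both are at most $C$ by the Cauchy--Schwarz inequality and~\eqref{eq:weighted}.
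\end{proof}

\subsection{Bound on One Band}
By (G1), $\|\hG_I\|$ exceeds $\E\|\hG_I\|+\nu(I)T$ with probability at most $e^{-T^2/2}$. Far enough into the tail, the mean can be replaced by a constant. The reason is that the directions of nearly maximal variance lie close to a small finite set.

\begin{lemma}\label{lem:band}
If the band $I$ has $\ell$ cells and $T\ge\sqrt\ell$, then
\[
\prob\big[\|\hG_I\|>\nu(I)\,T+C\big]\le e^{-T^2/2}.
\]
\end{lemma}
\begin{proof}
Write $B=\hG_I$, $\nu=\nu(I)$ and $\lambda=1+\log\ell$.

\emph{Step 1: the mean.} We show that
\begin{equation}\label{eq:mean}
\E\|B\|\le C(1+\nu\sqrt\lambda).
\end{equation}
The sets $I\cap I'$ in Lemma~\ref{lem:split} are intervals once $I$ is closed into a cycle, so there are at most $\ell$ of each size. By~\eqref{eq:heavy}, the probability that one of size greater than $\lambda$ is heavy is at most $\ell\sum_{r>\lambda}e^{-4r}<1/4$.

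For each such set $S$ of size at most $\lambda$, we have $\|\hG_S\|\le2\max_u|u^*\hG_S|$, where $u$ ranges over a $\frac12$-net of the unit sphere with at most $25^\lambda$ points. In all there are at most $e^{C\lambda}$ variables $|u^*\hG_S|$. Each is $\nu$-Lipschitz, and has mean at most $\sqrt2$ by~\eqref{eq:onerow}. With probability at least $3/4$ all are at most $\sqrt2+C\nu\sqrt\lambda$. Lemma~\ref{lem:split} now bounds the median of $\|B\|$, and (G1) gives~\eqref{eq:mean}.

If $\nu\sqrt\lambda\le1$, the lemma follows from~\eqref{eq:mean} and (G1). So assume $\nu\sqrt\lambda>1$, and put $\beta=4\,\E\|B\|\le C\nu\sqrt\lambda$.

\emph{Step 2: a net.} Consider the following subset of the unit ball of $\C^\ell$:
\[
\mathcal K=\{B(z)v/\nu:\ |z|\le1,\ |v|\le1\}.
\]
Let $\zeta\in\C^\ell$ be standard circular Gaussian. Extend $\zeta$ and $v$ by zero, and put $a=F_m\bar\zeta$, $b=F_nv$ and $\hat a(\theta)=\sum_pa_pe^{-ip\theta}$. Then
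\[
|\zeta^*B(z)v|=|g(z)^T(a*b)|\le s\,|a*b|\le s\,\|\hat a\|_\infty .
\]
Each $\hat a(\theta)$ is circular Gaussian. Its variance is at most $m$, and the mean of this variance over $\theta$ is $\ell$. The polynomial $\hat a^k$ has at most $km$ coefficients, so
\[
\E\|\hat a\|_\infty^{2k}\le km\,\E\langle|\hat a|^{2k}\rangle\le k\cdot k!\,m^k\ell .
\]
Taking $k=\lceil\lambda\rceil$ gives $\E\|\hat a\|_\infty\le C\sqrt{m\lambda}$. Hence $\E\sup_{x\in\mathcal K}|\zeta^*x|\le C\sqrt\lambda/\nu\le C\lambda$. By (G4), $\mathcal K$ contains a $\lambda^{-1/2}$-net $\mathcal U$ with $\log|\mathcal U|\le C\lambda^3$.

Let $u,v$ be unit vectors, and write the standard deviation of $\re(u^*Bv)$ as $\nu-\Delta$, with $\Delta\ge0$. This standard deviation equals $\max_{|z|\le1}\re(u^*B(z)v)$. For a maximizing $z$,
\[
|u-B(z)v/\nu|^2\le2-2(\nu-\Delta)/\nu=2\Delta/\nu .
\]
So some $u_0\in\mathcal U$ satisfies
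\begin{equation}\label{eq:near}
|u-u_0|\le\lambda^{-1/2}+\sqrt{2\Delta/\nu}.
\end{equation}

\emph{Step 3: isoperimetry.} For $u_0\in\mathcal U$ let
\[
A(u_0)=\{z:\ |u_0^*B(z)|\le6,\ \|B(z)\|\le\beta\}.
\]
By~\eqref{eq:onerow} and Markov's inequality, $\prob[\xi\in A(u_0)]\ge1-\sqrt2/6-1/4>1/2$. Put
\[
T'=\sqrt{T^2+2\log|\mathcal U|}\le T+C\lambda^3/\sqrt\ell\le T+C .
\]
By (G2), with probability at least $1-e^{-T^2/2}$, the vector $\xi$ is within distance $T'$ of every set $A(u_0)$.

On this event take any unit vectors $u,v$, and choose $u_0$ as in~\eqref{eq:near}. Write $\xi=z+z'$ with $|z|\le T'$ and $z'\in A(u_0)$. Then
\begin{align*}
\re(u^*B(\xi)v)&\le T'(\nu-\Delta)+|u_0^*B(z')|+|u-u_0|\,\|B(z')\|\\
&\le\nu T'+6+\frac\beta{\sqrt\lambda}+\Big(\beta\sqrt{2\Delta/\nu}-T'\Delta\Big)
\ \le\ \nu T'+6+\frac\beta{\sqrt\lambda}+\frac{\beta^2}{2\nu T'} .
\end{align*}
Since $\nu\le1$, we have $\nu T'\le\nu T+C$, $\ \beta/\sqrt\lambda\le C$, and $\beta^2/(\nu T')\le C\lambda/\sqrt\ell\le C$.
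\end{proof}

\subsection{Upper Bound with Optimal Error}\label{sec:finish}
The next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
If $s\sqrt n=1$, then $\E\|G\|\le\mu+C$.
\end{lemma}
\begin{proof}
A band of $\ell$ cells meets at most $2\ell-2$ others of the same length. So the bands of length $\ell$ can be divided into at most $2\ell$ families of disjoint bands. Call such a band \emph{quiet} if $T_I\ge\sqrt\ell$, and \emph{loud} otherwise.

For a quiet band, Lemma~\ref{lem:band} with $T=T_I+6$ gives
\[
\prob\big[\|\hG_I\|>\mu+C\big]\le e^{-(T_I+6)^2/2}\le e^{-3\sqrt\ell}\,e^{-(T_I+3)^2/2}.
\]
By Lemma~\ref{lem:sum}, the sum of these probabilities over all quiet bands is at most
\[
\tfrac{10}9\,e^{-9/2}\sum_{\ell\ge1}2\ell\,e^{-3\sqrt\ell}<\tfrac1{10}.
\]

By Lemma~\ref{lem:sum} there are at most $2\ell e^{\ell/2}$ loud bands of length $\ell$. By~\eqref{eq:heavy}, the probability that some loud band is heavy is at most $\sum_\ell2\ell e^{-7\ell/2}<1/10$. The single cells form one disjoint family, so at most one of them is loud. By~\eqref{eq:onerow}, its block has norm above $15$ with probability less than $1/10$.

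Thus, with probability at least $7/10$, every heavy band and every single cell satisfies $\|\hG_I\|\le\mu+C$. Lemma~\ref{lem:split}, applied to the whole circle, shows that the median of $\|G\|$ is at most $\mu+C$. By (G1) the same holds for the mean.
\end{proof}

\subsection{Stationary Noise}\label{sec:stationary}
\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Let $u,v$ be unit vectors supported on a band $I$. Put $a=F_mu$, $b=F_nv$ and $w=a*b$, so that $u^T\hG v=w^Tg$ and $\hat w=\hat a\hat b$. At a distance of $d$ cell widths, the Dirichlet kernel of length $m$ has modulus at most $m/2d$. If $\theta$ is at least $D\ge1$ cell widths from $I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:leak}
|\hat a(\theta)|^2\le\frac m2\sum_{r\ge0}(D+r)^{-2}\le\frac mD .
\end{equation}
Such angles therefore contribute at most $m/D$ to $\langle|\hat w|^2\rangle$.

(a) For circular noise $\nu_1^2\le\|\Sigma\|\kappa^2/2$, and Theorem~\ref{thm:main} gives the claim. For real noise,
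\[
\Var\re(w^Tg)\le\|\Sigma\|\,|\re w|^2=\tfrac12\|\Sigma\|\big(|w|^2+\re\langle\hat w(\theta)\hat w(-\theta)\rangle\big).
\]
Let $k\ge8$ and $D=\lfloor k/8\rfloor$. Among $k$ disjoint bands, at most $4D+2<k$ are closer than $D$ cell widths to the angle $0$ or $\pi$. For any other band and any $\theta$, one of $\pm\theta$ is at least $D$ cell widths from the band. By~\eqref{eq:leak}, the cross term is then at most $2\kappa\sqrt{m/D}$. Hence $\nu_k\le(\|\Sigma\|/2)^{1/2}(\kappa+\sqrt{m/D})$. For $k<8$ use $\nu_k\le s\sqrt m$. Together these give $\mu\le\|\Sigma\|^{1/2}(\kappa\sqrt{\log m}+C\sqrt m)$, and Theorem~\ref{thm:main} applies.

(b) Since $\|\Sigma\|\le\|f\|_\infty$, part (a) gives the upper bound on the mean. By (G1) it suffices to prove a matching lower bound on the mean.

For $w=a*b$ with unit $a,b$, put $Y(\theta)=\re\sum_kg_kw_ke^{ik\theta}$. Modulating $a$ and $b$ shows that $Y(\theta)\le\|G\|$. We have $|w_k|^2\le\sum_{k-m<q\le k}|b_q|^2$, so the sum of $|w_k|^2$ over a residue class modulo $m$ is at most $1$. Hence for any coefficients $c_j$,
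\[
\sum_k|w_k|^2\Big|\sum_jc_jx_j^k\Big|^2\le m|c|^2 .
\]
So for any $\theta_0$, the variables $Y(\theta_0+2\pi j/m)$ have a covariance matrix of norm at most $s^2m$, and Lemma~\ref{lem:lower} applies to any subset of them.

First apply this to $\mathcal{CN}(0,I)$ noise with $|w|=\kappa$. It gives $\E\|G\|\ge\kappa\sqrt{\log m}-6\sqrt m$. By Theorem~\ref{thm:main}, this noise has $\mu\ge(1-o(1))\kappa\sqrt{\log m}$. Since all its $\nu_k$ are at most $\kappa/\sqrt2$, the maximum in~\eqref{eq:mu} occurs at some $k=m^{1-o(1)}$ with $\nu_k\sim\kappa/\sqrt2$. One of the corresponding bands has $m^{o(1)}$ cells. Take optimal vectors on this band, modulate them, and use~\eqref{eq:leak} with $D=\log m$. We obtain a deterministic $w=a*b$ with the following properties:
\begin{equation}\label{eq:conc}
|w|\sim\kappa,\qquad\text{all but $o(m)$ of }\langle|\hat w|^2\rangle\text{ comes from }|\theta|\le m^{-1+o(1)} .
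\end{equation}

Now use this $w$ with the given noise. In the circular case
\[
\Var Y(\theta)=\tfrac12\big\langle f(\cdot)\,|\hat w(\cdot-\theta)|^2\big\rangle .
\]
In the real case there is an additional term $\frac12\re\langle f(\cdot)\,\hat w(\cdot-\theta)\,\hat w(-\cdot-\theta)\rangle$, which by~\eqref{eq:conc} is $o(m)$ for each fixed $\theta\notin\pi\mathbb Z$. Also by~\eqref{eq:conc}, $|\hat w|^2/|w|^2$ is an approximate identity. So in both cases $2\Var Y(\theta)/\kappa^2\to f(\theta)$ in measure.

Fix $0<\varphi<\|f\|_\infty$. For some $c>0$ and all large $m$, the set where $\Var Y(\theta)\ge\varphi\kappa^2/2$ occupies at least a fraction $c$ of the circle. Averaging over $\theta_0$ gives a rotated grid with at least $cm$ points in this set. By Lemma~\ref{lem:lower},
\[
\E\|G\|\ge\kappa\sqrt{\varphi\log(cm)}-6s\sqrt m .
\]
Let $m\to\infty$ and then $\varphi\to\|f\|_\infty$.

(c) For $t\ge1$, the function $(f-\log t)_+$ is supported on $|\theta|\le\pi/t$ and has mean $1/t$. Any unit $z\in\C^N$ has $|\hat z|^2\le N$, so the choice $t=N$ gives $\|\Sigma\|\le1+\log N$. Thus $s\sqrt n=o(\kappa\log n)$, and both the error terms in Theorem~\ref{thm:main} and the fluctuations of $\|G\|$ are negligible.

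Let $k\ge8$ and $D=\lfloor k/8\rfloor$. Among $k$ disjoint bands, one is at least $2D$ cell widths from the angle $0$. Since $m=n$, the bound~\eqref{eq:leak} applies to both $\hat a$ and $\hat b$. So for this band $|\hat w|^2\le(n/D)^2$ on $|\theta|\le2\pi D/n$. Taking $t=n/2D$ gives $2\nu_k^2\le\kappa^2\log(n/2D)+2n/D$. Therefore
\[
\nu_k\sqrt{2\log k}\le\kappa\sqrt{\log k\,\log(8n/k)}+C\sqrt n\le\tfrac12\kappa\log(8n)+C\sqrt n .
\]
The terms with $k<8$ are $O(s\sqrt n)$, so Theorem~\ref{thm:main} gives the upper bound.

For the lower bound take $w$ from~\eqref{eq:conc}. For $1\le j\le\sqrt n$, the variance of $Y(2\pi j/n)$ is at least $(\frac14-o(1))\kappa^2\log n$. Lemma~\ref{lem:lower} gives $\E\|G\|\ge(\frac12-o(1))\kappa\log n$.
\end{proof}

\section{McMillan Degree Threshold}
We now insert these bounds into the thresholding argument of~\cite{Hok}. The lower bound in Theorem~\ref{thm:main} also limits how far any fixed threshold can be lowered.

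\begin{theorem}\label{thm:degree}
Let $\widetilde H=H+G$ with centered Gaussian noise and $3\le m\le n$. Let $0<\delta<1$ and $\alpha=\sqrt{2\log(1/\delta)}$. Take $\tau=\mu+R+\alpha\nu_1$ or, for real or circular noise, the smaller of this number and $\tau_\delta$. Then with probability at least $1-\delta$, the singular values of $\widetilde H$ satisfy
\begin{equation}\label{eq:degree}
\mathcal M(h)\ge\#\{k:\ \sigma_k(\widetilde H)>\tau\}.
\end{equation}
Conversely, for any fixed $\tau<\mu-6s\sqrt m-\alpha\nu_1$, inequality~\eqref{eq:degree} fails with probability at least $1-\delta$ when $h=0$.
\end{theorem}
\begin{proof}
For $k>\mathcal M(h)$ we have $\sigma_k(H)=0$, so $\sigma_k(\widetilde H)\le\|G\|$ by Weyl's inequality. Theorems~\ref{thm:main} and~\ref{thm:moment} give $\|G\|\le\tau$ with probability at least $1-\delta$. If $h=0$, then~\eqref{eq:degree} fails whenever $\|G\|>\tau$, and the lower confidence bound in Theorem~\ref{thm:main} applies.
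\end{proof}

\section{Numerical Examples}
The table compares $95\%$ thresholds for the two examples in~\cite{Hok}. The first is a magnetic resonance signal with $m=128$, $n=129$ and noise $\mathcal{CN}(0,15^2I)$. The second is a clamped beam with $m=4096$, $n=4097$ and noise $\mathcal N(0,10^{-2}I)$. The first and last rows are the levels plotted in~\cite{Hok}. The middle rows are evaluations of closed formulas, with $k=9$ and $k=12$ in Theorem~\ref{thm:moment}. No new simulation is involved.

\begin{center}
\begin{tabular}{lcc}
\hline
 & magnetic resonance & clamped beam\\
\hline
Hokanson~\cite{Hok} & 990 & 43.1\\
Albert and Galarza~\cite[Thms.~3, 4]{AG} & 700 & 31.4\\
Theorem~\ref{thm:moment} & 535 & 23.7\\
Monte Carlo percentile~\cite{Hok} & 444 & 18.7\\
\hline
\end{tabular}
\end{center}

The threshold of Theorem~\ref{thm:moment} is within a factor $1.3$ of the simulated percentile in both examples. The threshold of~\cite{Hok} exceeds it by a factor of more than $2.2$.

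\section{Conclusion}
For every centered Gaussian noise, the expected 2-norm of its Hankel matrix equals $\max_k\nu_k\sqrt{2\log k}$ up to an error of order $s\sqrt n$. At a fixed confidence level, this locates the best threshold for the McMillan degree bound to the same accuracy. We have not given an efficient algorithm for evaluating $\mu$ for a general covariance, and we have not treated non-Gaussian noise. At moderate sizes, with real or circular noise, the closed-form threshold of Theorem~\ref{thm:moment} is the practical one.

\end{document}
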